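# On the Convergence of Doubly Variance Reduced GCN Training: A Short Proof via Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling makes it possible to train Graph Convolutional Networks (GCNs) on large graphs, at the price of errors in both forward and backward propagation. Cong, Ramezani and Mahdavi introduced `SGCN++` to reduce both errors and derived an $\mathcal O(1/T)$ convergence rate. We give a short, self-contained proof of their theorem, with the same learning rate and the same dependence on every displayed parameter. The two passes form one triangular system of equations, and a step of `SGCN++` conserves the residual of the sampled system. A single stability estimate therefore replaces the separate analyses of embeddings, layerwise gradients and weight gradients. Like the original proof, ours uses conditional unbiasedness of the increments. The printed statement omits this condition, and a two-node example shows that it is false without it. For arbitrary samplers, our proof still gives the $\mathcal O(1/T)$ rate, with the snapshot gap $K$ replaced by $K^2$. This exponent is sharp.

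## 1 Introduction

Graph convolutional networks [1] compute the representation of a node from those of its neighbors. The number of nodes involved grows quickly with depth, so large-scale training replaces the graph Laplacian by sparse random matrices. The resulting errors pass through nonlinear layers twice, once forward and once backward, and they bias the stochastic gradient.

Cong, Ramezani and Mahdavi [2] address this with `SGCN++`, which maintains recursive estimates of all embeddings and gradients and periodically recomputes them exactly. Their main result [2, Theorem 3] bounds the average squared gradient norm by $\mathcal O(1/T)$. Its proof rests on five propositions and eight lemmas. It expands the gradient as a nested composition, treats three families of estimators separately, and runs repeated inductions over the layers.

In this paper, we collect all the variables into one vector and study its *residual*, the amount by which it fails to satisfy the propagation equations. These equations are triangular, so two states with nearby weights and nearby residuals are close. This one fact shows that the objective is smooth, that the estimates move at a speed controlled by that of the weights, and that the residual controls the gradient error. The equations are also linear in the Laplacian, so the change of the residual is exactly the sampling error.

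**Contributions.**

- We prove [2, Theorem 3] from three short lemmas and the usual descent inequality (Theorem 1). We obtain both its mean-square error bound and its rate, for any depth and with the random early restarts. No result of [2] is used.
- We state explicitly the unbiasedness condition used in the original proof, and show that the theorem fails without it (Proposition 1).
- We show that the same argument covers reused, dependent and biased samples, with the optimal power of $K$ (Theorem 2).

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the algorithm and the main theorem, Section 5 treats dependent samples, and Section 6 concludes. Appendix A contains the whole proof of the main theorem. Appendices B and C prove the two complements.

## 2 Related works

**Training GCNs via sampling.** Sparse Laplacians can be built by sampling neighbors [3], layers [4] or subgraphs [5]. `VRGCN` [6] uses historical embeddings as control variates, and `SGCN++` [2] applies control variates in the backward pass as well. The later method `LMC` [7] also keeps historical values for both passes, and views the backward pass as message passing.

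**Theoretical analysis.** The recursive estimator comes from SARAH [8] and SPIDER [9], as does the use of orthogonal increments to bound its error. Splitting according to the last snapshot time appears in [10]. The learning rate and the final descent step are those of Nguyen et al. [11, Lemma 1], which [2] also follows. Learning rates inversely proportional to the epoch length, as in Theorem 2, are familiar from shuffled SARAH [12]. We know of no earlier proof for `SGCN++` besides that of [2].

**Training GCNs and composite optimization.** Zhang and Xiao [13] and Jiang et al. [14] analyze nested recursive estimators, and measuring each level against its estimated input is standard in that literature. Their methods estimate a Jacobian at each level and use normalized steps or projections, so their theorems do not cover `SGCN++`. Dagréou et al. [15] treat inner, adjoint and outer variables as a joint variable in bilevel optimization. The triangular view of backpropagation is classical in algorithmic differentiation [16]. What we add is the reading of the `SGCN++` update as conservation of a residual, together with a scaling under which one estimate gives the required dependence on the staleness factors.

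## 3 Problem formulation

Consider a graph with $N$ nodes, normalized Laplacian $\mathbf L\in\mathbb R^{N\times N}$, feature matrix $\mathbf X$ and labels $y_i$. We write $\|\cdot\|$ for the Frobenius norm. The norm of a list of matrices is the Euclidean norm of all its entries. An $L$-layer GCN has weights $\theta=\{\mathbf W^{(\ell)}\}_{\ell=1}^L$, an entrywise activation $\sigma$, and objective

$$
\mathcal L(\theta)=\Phi(\mathbf H^{(L)}),\qquad \Phi(\mathbf H)=\frac1N\sum_{i=1}^N\mathrm{Loss}(\mathbf h_i,y_i), \tag{1}
$$

where $\mathbf h_i$ is the $i$th row of $\mathbf H$. With $\circ$ denoting the entrywise product, we use the abbreviations

$$
\mathbf H^{(0)}=\mathbf X,\quad \mathbf H^{(\ell)}=\sigma(\mathbf Z^{(\ell)}),\quad \mathbf D^{(L+1)}=\nabla\Phi(\mathbf H^{(L)}),\quad \mathbf Q^{(\ell)}=\mathbf D^{(\ell+1)}\circ\sigma'(\mathbf Z^{(\ell)}). \tag{2}
$$

Forward and backward propagation compute, for $\ell\in[L]$,

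$$
\mathbf Z^{(\ell)}=\mathbf L\mathbf H^{(\ell-1)}\mathbf W^{(\ell)},\qquad
\mathbf D^{(\ell)}=\mathbf L^\top\mathbf Q^{(\ell)}[\mathbf W^{(\ell)}]^\top,\qquad
\mathbf G^{(\ell)}=[\mathbf L\mathbf H^{(\ell-1)}]^\top\mathbf Q^{(\ell)}. \tag{3}
$$

By the chain rule, $\nabla\mathcal L(\theta)=\{\mathbf G^{(\ell)}\}_{\ell=1}^L$.

## 4 SGCN++: Doubly Variance Reduction

`SGCN++` stores estimates $\widetilde{\mathbf Z}_t^{(\ell)},\widetilde{\mathbf D}_t^{(\ell)},\widetilde{\mathbf G}_t^{(\ell)}$ for $\ell\in[L]$. The matrices $\widetilde{\mathbf H}_t^{(\ell)}$, $\widetilde{\mathbf D}_t^{(L+1)}$ and $\widetilde{\mathbf Q}_t^{(\ell)}$ are formed from them by (2). A *snapshot step* computes all estimates exactly by (3). A *regular step* draws sampled Laplacians $\widetilde{\mathbf L}_t^{(\ell)}$ for the forward pass and $\widehat{\mathbf L}_t^{(\ell)}$ for the backward pass, and sets

$$
\begin{aligned}
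\widetilde{\mathbf Z}_t^{(\ell)}-\widetilde{\mathbf Z}_{t-1}^{(\ell)}
&=\widetilde{\mathbf L}_t^{(\ell)}\big(\widetilde{\mathbf H}_t^{(\ell-1)}\mathbf W_t^{(\ell)}-\widetilde{\mathbf H}_{t-1}^{(\ell-1)}\mathbf W_{t-1}^{(\ell)}\big),\\
\widetilde{\mathbf D}_t^{(\ell)}-\widetilde{\mathbf D}_{t-1}^{(\ell)}
&=[\widehat{\mathbf L}_t^{(\ell)}]^\top\big(\widetilde{\mathbf Q}_t^{(\ell)}[\mathbf W_t^{(\ell)}]^\top-\widetilde{\mathbf Q}_{t-1}^{(\ell)}[\mathbf W_{t-1}^{(\ell)}]^\top\big),\\
\widetilde{\mathbf G}_t^{(\ell)}-\widetilde{\mathbf G}_{t-1}^{(\ell)}
&=[\widehat{\mathbf L}_t^{(\ell)}\widetilde{\mathbf H}_t^{(\ell-1)}]^\top\widetilde{\mathbf Q}_t^{(\ell)}-[\widehat{\mathbf L}_t^{(\ell)}\widetilde{\mathbf H}_{t-1}^{(\ell-1)}]^\top\widetilde{\mathbf Q}_{t-1}^{(\ell)}.
\end{aligned}\tag{4}
$$

The pseudocode of [2] uses the same matrices in both passes. We allow them to be equal or different.

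> **Algorithm 1** (`SGCN++` [2, Algorithm 3]).
>
> **Input:** initial weights $\theta_1$, learning rate $\eta$, snapshot gap $K\ge1$, staleness factors $\alpha,\beta\ge1$.
>
> For $t=1,\dots,T$:
>
> 1. Take a snapshot step if $t=1$, if the previous snapshot time $s$ equals $t-K$, or if for some $\ell\in[L]$
> $$\|\widetilde{\mathbf H}_{t-1}^{(\ell)}\|\ge\alpha\|\mathbf H_s^{(\ell)}\|\quad\text{or}\quad\|\widetilde{\mathbf D}_{t-1}^{(\ell)}\|\ge\beta\|\mathbf D_s^{(\ell)}\|. \tag{5}$$
> Otherwise take a regular step.
> 2. Set $\mathbf g_t=\{\widetilde{\mathbf G}_t^{(\ell)}\}_{\ell=1}^L$ and $\theta_{t+1}=\theta_t-\eta\mathbf g_t$.

We work under the three assumptions of [2].

**Assumption 1.** For every $y$, the function $\mathrm{Loss}(\cdot,y)$ is $C_{\rm loss}$-Lipschitz and its gradient is $L_{\rm loss}$-Lipschitz.

**Assumption 2.** The activation $\sigma$ is $C_\sigma$-Lipschitz and $\sigma'$ is $L_\sigma$-Lipschitz.

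**Assumption 3.** The iterates lie in $\Theta=\{\theta:\|\mathbf W^{(\ell)}\|\le B_W\text{ for all }\ell\}$. The full and sampled Laplacians have norm at most $B_{LA}$, and $\|\mathbf X\|\le B_X$.

A *constant* is a number that depends only on $L$, on the bounds in these assumptions, and on the norms of the matrices $\sigma(\mathbf 0)$, which vanish for ELU or $\tanh$. It never depends on $K,T,\eta,\alpha,\beta$, or on the quantity $V$ below.

Let $\mathcal F_t$ be generated by the samples drawn before step $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $V$ be a number such that at every regular step

$$
\frac12\sum_{\ell=1}^L\mathbb E_t\Big[\|\widetilde{\mathbf L}_t^{(\ell)}-\mathbf L\|^2+\|\widehat{\mathbf L}_t^{(\ell)}-\mathbf L\|^2\Big]\le V. \tag{6}
$$

If both matrices of layer $\ell$ are drawn from a fixed distribution with mean $\mathbf L$, we may take exactly the quantity in [2, Theorem 3]:

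$$
V=\sum_{\ell=1}^L\Big|\mathbb E\|\widetilde{\mathbf L}^{(\ell)}\|^2-\|\mathbf L\|^2\Big|. \tag{7}
$$

The proofs of [2, Lemmas 7–9] take the conditional expectation of an increment by replacing its sampled Laplacian with $\mathbf L$. We record this step as a condition on (4).

**Condition U** (unbiased increments). The conditional mean $\mathbb E_t$ of each right-hand side in (4) is unchanged when the displayed sampled Laplacian is replaced by $\mathbf L$ and the other factors are kept.

For example, Condition U holds if the $2L$ matrices have mean $\mathbf L$ and are independent given $\mathcal F_t$. Indeed, the other factors in each increment are computed before its Laplacian is first used.

Let $L_{\rm F}>0$ be a Lipschitz constant of $\nabla\mathcal L$ on $\Theta$; Appendix A.3 shows that one exists. Let $\theta^\star$ minimize $\mathcal L$ on $\Theta$, and put $C_{\alpha\beta}=(\alpha^2+1)(\alpha^2+\beta^2+\alpha^2\beta^2)$.

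**Theorem 1** (Convergence of `SGCN++`; [2, Theorem 3]). *Under Assumptions 1–3 and Condition U, there is a constant $C$ such that Algorithm 1 with*

$$
\Delta=C\,C_{\alpha\beta}\,KV,\qquad \eta=\frac{2}{L_{\rm F}+\sqrt{L_{\rm F}^2+4\Delta}} \tag{8}
$$

*satisfies*

$$
\mathbb E\|\mathbf g_t-\nabla\mathcal L(\theta_t)\|^2\le\eta^2\Delta\qquad\text{for all }t\in[T], \tag{9}
$$

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac1T\Big(L_{\rm F}+\sqrt{L_{\rm F}^2+4\Delta}\Big)\big(\mathcal L(\theta_1)-\mathcal L(\theta^\star)\big). \tag{10}
$$

The proof is in Appendix A. Our $\Delta$ is the quantity $\Delta^{++\prime}_{\mathbf n+\mathbf b}$ of [2]. As in that work, the constant may grow exponentially with the depth.

**Mini-batches.** Evaluating the loss on a mini-batch $\mathcal V_{\mathcal B}$ of size $B$, in both terms of an increment, multiplies $\widetilde{\mathbf D}^{(L+1)}$ on the left by $\mathbf S=\frac NB\operatorname{diag}(\mathbf 1_{\mathcal V_{\mathcal B}})$. This is the same as replacing $\widehat{\mathbf L}_t^{(L)}$ by $\mathbf S\widehat{\mathbf L}_t^{(L)}$ in (4). Mini-batches are therefore covered, with $B_{LA}$ and $V$ referring to that product. They must be counted in $V$, since otherwise (9) would assert that mini-batching with exact Laplacians causes no error. The proof of [2, Lemma 11] likewise treats $\widetilde{\mathbf D}^{(L+1)}$ and $\mathbf D^{(L+1)}$ as gradients of the same function.

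## 5 SGCN++ with Dependent Samples

When the backward pass reuses the forward sample, or the layers are sampled jointly, a Laplacian in (4) can be correlated with the factors it multiplies. This raises a question: *how much of Theorem 1 survives without Condition U?*

**Theorem 2** (Convergence with dependent samples). *Under Assumptions 1–3 alone, (9) and (10) hold for a suitable constant $C$, with $\eta$ as in (8) and with:*

1. *$\Delta=C\,C_{\alpha\beta}K^2V$, for any sampler;*
2. *$\Delta=C\,C_{\alpha\beta}KV(1+KV)$, if $\mathbb E_t\widetilde{\mathbf L}_t^{(\ell)}=\mathbb E_t\widehat{\mathbf L}_t^{(\ell)}=\mathbf L$ for all $\ell$ at every regular step.*

*In both cases the matrices may depend on one another arbitrarily.*

The proof, in Appendix B, changes one step of the proof of Theorem 1. Thus the $\mathcal O(1/T)$ rate needs no unbiasedness. For unbiased but reused samples, the bound of Theorem 1 is recovered whenever $KV\le1$. In general the second power of $K$ cannot be avoided.

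**Proposition 1.** *There is a one-layer GCN on two nodes, with fixed $\alpha,\beta$ and an i.i.d. unbiased layer-wise sampler $\widehat{\mathbf L}_t=\widetilde{\mathbf L}_t$ having $V=1$, with the following property. For any $K\ge1$ and $\Delta\ge9$, run Algorithm 1 for $T=K$ steps with $\eta$ as in (8). Then Assumptions 1–3 hold with absolute constants, and (10) can hold only if*

$$\sqrt\Delta\ge K/25-L_{\rm F}.$$

The example is in Appendix C. It shows that (10) fails for large $K$ if $\Delta$ is proportional to $K$. Hence [2, Theorem 3] cannot be proved from its three listed assumptions alone, and a hypothesis such as Condition U belongs in its statement.

## 6 Conclusion

The convergence of `SGCN++` follows from two properties of the propagation equations: they are triangular in the unknowns and linear in the Laplacian. The first reduces the errors of all layers to one residual, and the second identifies the increments of that residual. When the increments are orthogonal, the bound is linear in $K$. Otherwise it is at most quadratic, and reusing a sample can make it so.

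## Appendix A. Proof of Theorem 1

We write $a\lesssim b$ if $a$ is at most a constant times $b$.

### A.1 Notations for the propagation equations

A *state* is a pair $u=(\theta,x)$, where $x$ lists $3L$ arbitrary matrices of the appropriate sizes, ordered and scaled as

$$
x=\Big(\frac{\mathbf Z^{(1)}}{\alpha},\dots,\frac{\mathbf Z^{(L)}}{\alpha},\ \frac{\mathbf D^{(L)}}{\alpha\beta},\dots,\frac{\mathbf D^{(1)}}{\alpha\beta},\ \frac{\mathbf G^{(1)}}{\alpha^2\beta},\dots,\frac{\mathbf G^{(L)}}{\alpha^2\beta}\Big).
$$

The matrices $\mathbf H^{(\ell)}$, $\mathbf D^{(L+1)}$ and $\mathbf Q^{(\ell)}$ of a state are defined by (2).

Let $A$ be a list of $2L$ matrices of size $N\times N$, one forward and one backward matrix per layer. Let $F(A;u)$ list the right-hand sides of (3), with these matrices in place of $\mathbf L$, ordered and scaled like $x$. Then $F$ is linear in $A$. It is also *triangular*: its $j$th block $F_j$ depends on $u$ only through $\theta,x_1,\dots,x_{j-1}$. Define the residual

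$$R_A(u)=x-F(A;u).$$

Let $\Lambda=(\mathbf L,\dots,\mathbf L)$. The *exact state* $u(\theta)$, computed by (3), satisfies $R_\Lambda(u(\theta))=0$. Let $u_t$ be the state of the algorithm and $A_t$ its list of sampled Laplacians. Moving the terms evaluated at $u_t$ in (4) to one side gives

$$
R_\Lambda(u_t)=0\ \text{ at a snapshot step},\qquad R_{A_t}(u_t)=R_{A_t}(u_{t-1})\ \text{ at a regular step}. \tag{11}
$$

### A.2 Upper bounds on the node embedding matrices and layerwise gradients

**Lemma 1.** *For $\theta\in\Theta$, the exact state satisfies $\|\mathbf H^{(\ell)}\|,\|\mathbf D^{(\ell)}\|,\|\mathbf G^{(\ell)}\|\lesssim1$. For any choice of sampled matrices of norm at most $B_{LA}$, the algorithm satisfies $\|\widetilde{\mathbf H}_t^{(\ell)}\|\lesssim\alpha$ and $\|\widetilde{\mathbf D}_t^{(\ell)}\|\lesssim\beta$.*

*Proof.* Every state has $\|\mathbf H^{(0)}\|\le B_X$ and $\|\mathbf D^{(L+1)}\|\le C_{\rm loss}$. Put $c=C_\sigma B_{LA}B_W$. Since $|\sigma'|\le C_\sigma$, (3) gives

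$$\|\mathbf H^{(\ell)}\|\le\|\sigma(\mathbf 0)\|+c\|\mathbf H^{(\ell-1)}\|,\qquad\|\mathbf D^{(\ell)}\|\le c\|\mathbf D^{(\ell+1)}\|.$$

This bounds the exact $\mathbf H^{(\ell)}$ and $\mathbf D^{(\ell)}$, hence also $\mathbf G^{(\ell)}$, and it covers snapshot steps.

If step $t$ is regular, the test (5) did not fire, so the claimed bounds hold at time $t-1$. By (4),

$$
\begin{aligned}
\|\widetilde{\mathbf H}_t^{(\ell)}\|&\le\|\widetilde{\mathbf H}_{t-1}^{(\ell)}\|+c\|\widetilde{\mathbf H}_{t-1}^{(\ell-1)}\|+c\|\widetilde{\mathbf H}_t^{(\ell-1)}\|\lesssim\alpha+\|\widetilde{\mathbf H}_t^{(\ell-1)}\|,\\
\|\widetilde{\mathbf D}_t^{(\ell)}\|&\le\|\widetilde{\mathbf D}_{t-1}^{(\ell)}\|+c\|\widetilde{\mathbf D}_{t-1}^{(\ell+1)}\|+c\|\widetilde{\mathbf D}_t^{(\ell+1)}\|\lesssim\beta+\|\widetilde{\mathbf D}_t^{(\ell+1)}\|.
\end{aligned}
$$

Iterating over the $L$ layers proves the claim. ∎

Call a state *bounded* if $\theta\in\Theta$, $\|\mathbf H^{(\ell)}\|\le b\alpha$ and $\|\mathbf D^{(\ell)}\|\le b\beta$ for all $\ell$, where $b$ is the constant of Lemma 1. All exact states and all $u_t$ are bounded. Each $\mathbf g_t$ is a sum of at most $K$ bounded terms, so all expectations below are finite.

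### A.3 Supporting lemmas

**Lemma 2** (Stability). *For bounded states $u,u'$ and any list $A$,*

$$
\|F(A;u)-F(A;u')\|\lesssim\|A\|\,\|u-u'\|. \tag{12}
$$

*If the matrices in $A$ have norm at most $B_{LA}$, then*

$$
\|u-u'\|\lesssim\|\theta-\theta'\|+\|R_A(u)-R_A(u')\|. \tag{13}
$$

*Proof.* Let $\delta_j$ be the distance between $(\theta,x_1,\dots,x_{j-1})$ and $(\theta',x'_1,\dots,x'_{j-1})$. Up to constants, the factors occurring in $F_j$ obey the following bounds.

| Factor | Norm | Difference between $u$ and $u'$ |
|---|---|---|
| $\mathbf W$ | $1$ | $\delta_j$ |
| $\mathbf H$ | $\alpha$ | $\alpha\delta_j$ |
| $\mathbf Q$ | $\beta$ | $\alpha\beta\delta_j$ |

The second row uses $\|\mathbf H-\mathbf H'\|\le C_\sigma\|\mathbf Z-\mathbf Z'\|$. The third uses

$$\|\mathbf D\circ\sigma'(\mathbf Z)-\mathbf D'\circ\sigma'(\mathbf Z')\|\le C_\sigma\|\mathbf D-\mathbf D'\|+L_\sigma\|\mathbf D'\|\,\|\mathbf Z-\mathbf Z'\|,$$

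where at the top layer $\mathbf D^{(L+1)}$ changes by at most $L_{\rm loss}C_\sigma\alpha\delta_j$.

Apart from the Laplacian, the three products in (3) have factors $(\mathbf H,\mathbf W)$, $(\mathbf Q,\mathbf W)$ and $(\mathbf H,\mathbf Q)$. Changing one factor at a time bounds their differences by a constant times $\|A\|\delta_j$ times, respectively,

$$\alpha+\alpha,\qquad\alpha\beta+\beta,\qquad\alpha\beta+\alpha^2\beta.$$

These are at most twice the scales $\alpha$, $\alpha\beta$, $\alpha^2\beta$ used in $x$. Hence

$$\|F_j(A;u)-F_j(A;u')\|\lesssim\|A\|\delta_j,$$

which gives (12). When $\|A\|\lesssim1$, the identity $x=F(A;u)+R_A(u)$ now yields

$$\delta_{j+1}\le\delta_j+\|x_j-x'_j\|\lesssim\delta_j+\|R_A(u)-R_A(u')\|.$$

Iterating from $\delta_1=\|\theta-\theta'\|$ to $\delta_{3L+1}=\|u-u'\|$ proves (13). ∎

Apply (13) to two exact states, with $A=\Lambda$ and $\alpha=\beta=1$. Both residuals vanish, so $\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|\lesssim\|\theta-\theta'\|$ on $\Theta$. This proves that $L_{\rm F}$ exists.

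Put $e_t=\mathbb E\|\mathbf g_t-\nabla\mathcal L(\theta_t)\|^2$, $I_t=\{\tau\ge1:t-K<\tau\le t\}$ and $\mathbf g_0=0$.

**Lemma 3** (Upper bound on mean-square error). *Under Condition U,*

$$e_t\lesssim\alpha^4\beta^2\eta^2V\sum_{\tau\in I_t}\mathbb E\|\mathbf g_{\tau-1}\|^2.$$

*Proof.* Let $r_t=R_\Lambda(u_t)$. The states $u_t$ and $u(\theta_t)$ have the same weights, so (13) gives

$$
\|\mathbf g_t-\nabla\mathcal L(\theta_t)\|\le\alpha^2\beta\,\|u_t-u(\theta_t)\|\lesssim\alpha^2\beta\,\|r_t\|. \tag{14}
$$

Set $\xi_t=0$ at snapshot steps and $\xi_t=r_t-r_{t-1}$ at regular steps. At a regular step, (11) and linearity in $A$ give

$$\xi_t=F(A_t-\Lambda;u_t)-F(A_t-\Lambda;u_{t-1}).$$

Thus Condition U says precisely that $\mathbb E_t\xi_t=0$. Moreover, (11) and (13) with $A=A_t$ give $\|u_t-u_{t-1}\|\lesssim\|\theta_t-\theta_{t-1}\|=\eta\|\mathbf g_{t-1}\|$. By (12) and (6),

$$
\|\xi_t\|\lesssim\eta\|A_t-\Lambda\|\,\|\mathbf g_{t-1}\|,\qquad\mathbb E\|\xi_t\|^2\lesssim\eta^2V\,\mathbb E\|\mathbf g_{t-1}\|^2. \tag{15}
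$$

Let $s(t)\in I_t$ be the last snapshot time up to and including $t$. It is $\mathcal F_t$-measurable, because (5) involves only earlier steps. For $s\in I_t$, put

$$Y_s=\sum_{\tau\in I_t}\mathbf 1\{s(\tau)=s\}\,\xi_\tau.$$

Then $r_t=Y_{s(t)}$. The summands of each $Y_s$ are martingale differences, hence orthogonal. Therefore

$$
\mathbb E\|r_t\|^2\le\sum_{s\in I_t}\mathbb E\|Y_s\|^2=\sum_{s,\tau\in I_t}\mathbb E\big[\mathbf 1\{s(\tau)=s\}\|\xi_\tau\|^2\big]\le\sum_{\tau\in I_t}\mathbb E\|\xi_\tau\|^2. \tag{16}
$$

Combining (14), (15) and (16) proves the lemma. ∎

### A.4 Remaining steps toward Theorem 1

By Lemma 1, there is a constant $M\ge1$ with $\|\nabla\mathcal L\|\le M$ on $\Theta$. Since $\alpha^4\beta^2\le C_{\alpha\beta}$, we can choose $C$ in (8) so that Lemma 3 gives

$$
e_t\le\frac{\eta^2\Delta}{4M^2K}\sum_{\tau\in I_t}\mathbb E\|\mathbf g_{\tau-1}\|^2. \tag{17}
$$

The learning rate satisfies $\eta^2\Delta=1-L_{\rm F}\eta\le1$. Smoothness on the convex set $\Theta$ gives

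$$
\begin{aligned}
\frac2\eta\big(\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big)
&\le-2\langle\nabla\mathcal L(\theta_t),\mathbf g_t\rangle+L_{\rm F}\eta\|\mathbf g_t\|^2\\
&=-\|\nabla\mathcal L(\theta_t)\|^2+\|\mathbf g_t-\nabla\mathcal L(\theta_t)\|^2-\eta^2\Delta\|\mathbf g_t\|^2.
\end{aligned}
$$

Take expectations and sum over $t\le T$. Each $\tau$ lies in at most $K$ of the sets $I_t$, so (17) gives $\sum_te_t\le\eta^2\Delta\sum_t\mathbb E\|\mathbf g_t\|^2$. Hence

$$\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac2\eta\big(\mathcal L(\theta_1)-\mathcal L(\theta^\star)\big),$$

which is (10).

For (9), suppose that $\mathbb E\|\mathbf g_\tau\|^2\le4M^2$ for all $\tau<t$, as is true for $t=1$. Then (17) gives $e_t\le\eta^2\Delta\le1$, and so $\mathbb E\|\mathbf g_t\|^2\le2M^2+2e_t\le4M^2$. Induction proves (9). ∎

## Appendix B. Proof of Theorem 2

Condition U was used only in (16). It suffices to prove Lemma 3 with $V$ replaced by $KV$ in case 1 and by $V(1+KV)$ in case 2. Appendix A.4 then applies unchanged.

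**Case 1.** Since $r_t=\sum_{s(t)<\tau\le t}\xi_\tau$, the Cauchy–Schwarz inequality gives $\|r_t\|^2\le K\sum_{\tau\in I_t}\|\xi_\tau\|^2$. Use this in place of (16).

**Case 2.** Put $m_t=\mathbb E_t\xi_t$, which is zero at snapshot steps. At a regular step, let $\bar u_t$ be the state that (4) would produce with $\Lambda$ in place of $A_t$. This state is $\mathcal F_t$-measurable and is bounded by Lemma 1. It has weights $\theta_t$ and residual $R_\Lambda(\bar u_t)=r_{t-1}$. Hence (13) gives $\|u_t-\bar u_t\|\lesssim\|\xi_t\|$.

By linearity, $F(A_t-\Lambda;\bar u_t)$ and $F(A_t-\Lambda;u_{t-1})$ both have conditional mean zero. Using (12) and (15),

$$
\|m_t\|=\big\|\mathbb E_t[F(A_t-\Lambda;u_t)-F(A_t-\Lambda;\bar u_t)]\big\|\lesssim\mathbb E_t\big[\|A_t-\Lambda\|\,\|\xi_t\|\big]\lesssim\eta V\|\mathbf g_{t-1}\|.
$$

Apply the argument of (16) to the martingale differences $\xi_\tau-m_\tau$, and Cauchy–Schwarz to the $m_\tau$. Since $\mathbb E\|\xi_\tau-m_\tau\|^2\le\mathbb E\|\xi_\tau\|^2$,

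$$
\mathbb E\|r_t\|^2\le2\sum_{\tau\in I_t}\mathbb E\|\xi_\tau\|^2+2K\sum_{\tau\in I_t}\mathbb E\|m_\tau\|^2\lesssim\eta^2V(1+KV)\sum_{\tau\in I_t}\mathbb E\|\mathbf g_{\tau-1}\|^2.
$$

Together with (14), this is the required bound. ∎

## Appendix C. Proof of Proposition 1

The calculation resembles the two-component quadratic on which an inner loop of SARAH stalls in [17]. Here the sample enters twice, and the distance at which the loop stalls does not vanish as $\eta\to0$.

**The instance.** Let $\mathbf 1=(1,1)^\top$, $\mathbf L=\frac12\mathbf 1\mathbf 1^\top$, $\mathbf X=(\frac12,\frac32)^\top$ and $\sigma(z)=z$. The only weight is a scalar $w$, with $w_1=1$. Let $\mathrm{Loss}(h,y)$ equal $h^2/2$ for $|h|\le3$ and $3|h|-9/2$ otherwise. Then $\mathcal L(w)=w^2/2$ on $\Theta=[-3,3]$. Take $\alpha=2$ and $\beta=16$.

Draw $j_t\in\{1,2\}$ uniformly and independently, and use $\widetilde{\mathbf L}_t=\widehat{\mathbf L}_t=\mathbf 1\mathbf e_{j_t}^\top$, where $\mathbf e_j$ is a coordinate vector. This sampler has mean $\mathbf L$ and $V=1$. We have $\widetilde{\mathbf L}_t\mathbf X=a_t\mathbf 1$, with $a_t$ uniform on $\{\frac12,\frac32\}$. Finally, $\Delta\ge9$ implies $\eta\le1/3$.

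**The trajectory.** Starting from $w_1=z_1=g_1=1$, define

$$
w_t=w_{t-1}-\eta g_{t-1},\qquad z_t=z_{t-1}-\eta a_tg_{t-1},\qquad g_t=(1-\eta a_t^2)g_{t-1}.
$$

Since $\eta a_t^2\le3/4$, every $g_t$ is positive, and telescoping gives

$$
\eta\sum_{t\ge2}a_t^2g_{t-1}\le1. \tag{18}
$$

As $a_t\ge1/2$, the sequences $w_t$ and $z_t$ decrease by at most $4$ and $2$ in total. So $w_t\in[-3,1]$ and $z_t\in[-1,1]$. Substitution in (4) shows that, until the next snapshot, the algorithm has weight $w_t$ and

$$
\widetilde{\mathbf Z}_t^{(1)}=z_t\mathbf 1,\qquad\widetilde{\mathbf Q}_t^{(1)}=\tfrac12z_t\mathbf 1,\qquad\widetilde{\mathbf G}_t^{(1)}=g_t,\qquad\widetilde{\mathbf D}_t^{(1)}-\widetilde{\mathbf D}_{t-1}^{(1)}=(z_tw_t-z_{t-1}w_{t-1})\mathbf e_{j_t}.
$$

The total variation of $z_tw_t$ is at most $3\cdot2+1\cdot4=10$, and $\|\mathbf D_1^{(1)}\|=1/\sqrt2$. Thus

$$\|\widetilde{\mathbf D}_t^{(1)}\|\le10+1/\sqrt2<16\|\mathbf D_1^{(1)}\|,\qquad\|\widetilde{\mathbf H}_t^{(1)}\|<2\|\mathbf H_1^{(1)}\|.$$

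The test (5) never fires, so steps $2,\dots,K$ are regular. Assumptions 1–3 hold throughout the run with absolute constants.

**The lower bound.** The variable $a_t$ is independent of $g_{t-1}$, and $\mathbb Ea_t^2=5/4$. Taking expectations in (18) gives $\eta\sum_{t\ge1}\mathbb Eg_t\le4/5$. Hence $\mathbb Ew_t\ge1/5$, and

$$\mathbb E|\mathcal L'(w_t)|^2=\mathbb Ew_t^2\ge1/25\qquad\text{for all }t\le K.$$

For $T=K$, the right-hand side of (10) equals $1/(\eta K)$. So (10) forces $K/25\le1/\eta\le L_{\rm F}+\sqrt\Delta$. ∎
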